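# StairCascade: Exact Minimax Regret of Visual Model Cascades for Large Pools with Finitely Many Hidden Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Video analytics systems such as *AxiomVision* run up to $K$ of $M$ visual models on a frame until one is accurate enough. The models share the frame, so unobserved conditions such as light and weather couple their failures. This work determines how far any selection algorithm can go in $T$ rounds when failures are independent given one of $s$ hidden conditions. There are three results.

1. Fix $K$ and a sufficiently large $s$, and let $M\to\infty$. For $1\le j<K$, the minimax regret per round converges to a constant $\Delta_K(j)$ throughout the range $M^j\ll T\ll M^{j+1}$. This constant is the value of a moment problem.
2. As $K\to\infty$, these steps merge in pairs. Their height is $1/e$ for $M\ll T\ll M^3$ and $1/e^2$ for $M^3\ll T\ll M^5$, and later heights decay exponentially. In this limit, the greedy guarantee is first beaten at order $M^3$ rounds.
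3. For all $M,K,s$, an $\varepsilon$-optimal cascade can be found in $s^{O(1)}M^{O(\log(K/\varepsilon))}$ rounds if computation is unrestricted.

## 1 Introduction

*AxiomVision* [1] protects the accuracy of video analytics by trying several visual models in turn. It learns the list online and gives a regret bound $\tilde O(d\sqrt{gKT})$ for $d$ features and $g$ camera groups. The bound does not depend on the number of models.

The **first challenge** is that the payoff model, Eq. (1) of [1], specifies only the success probability of each single model. These probabilities determine the value of a list if failures are independent. The measurements in [1] point the other way: snowfall degrades all the tested models together, retrained models specialize in particular conditions, and light levels are hard to quantify.

The **second challenge** is that little is known between the two standard responses to dependent failures. For fixed $K$, greedy learning loses at most $1/e$ per round after about $M$ rounds. Trying every list removes the loss after about $M^K$ rounds.

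The **third challenge** is that the hidden structure is too expensive to learn. Telling two mixtures of $s$ product distributions apart can require joint statistics whose order grows with $s$ [2].

We address these challenges with a lower bound and a matching algorithm, *StairCascade*.

**C1, Exact Minimax Regret.** For fixed $K$, fixed large $s$ and growing pools, the optimal regret per round is a staircase in $\log T/\log M$. We characterize every step (Theorem 1).

**C2, A Cubic Threshold.** In the same setting with long cascades, $o(M^3)$ rounds give essentially nothing beyond the greedy guarantee. Once $T\gg M^3$, the loss falls to about $1/e^2$. The exponent 3 depends on neither $K$ nor $s$ (Theorem 2 and Corollary 1).

**C3, Finite Pools.** A second, computationally inefficient procedure needs a number of rounds that is polynomial in $s$ and quasi-polynomial in $M$, $K$ and $1/\varepsilon$ (Theorem 3).

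## 2 Background and Motivation

We first review earlier work and then give an example that drives the analysis.

### 2.1 Related Work

Cascading bandits with independent outcomes were introduced by Kveton et al. [3] and extended to clustered users by Li and Zhang [4], on which [1] builds. For dependent outcomes, ranked bandits and online greedy algorithms compete with a $1-1/e$ fraction of the optimum [5, 6]. Tajdini, Jain and Jamieson [7] obtain nearly minimax rates against a greedy benchmark. Our benchmark is the optimum itself.

Two earlier results are closest. Nemhauser and Wolsey [8] determined the best ratio attainable with each polynomial number of value queries to a general monotone submodular function. There, any constant improvement on $1-1/e$ costs $M^{\Omega(K)}$ queries. Simchowitz, Jamieson and Recht [9] planted a $(K-1)$-wise independent set to force a search through all $K$-subsets, with a gap that is exponentially small in $K$. Our lower bound uses their planting idea, together with cloning and symmetrization in the spirit of Vondrák [10]. Our main new ingredient is an algorithm that matches the best such planting exactly at every order.

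Limited independence has long been studied through moment problems [11, 12]. Other borrowed tools are credited where they are used.

### 2.2 Motivating Example

Suppose that day, dusk, night and snow are equally likely. Three specialists all succeed by day, and each also succeeds in its own one of the other three conditions. Every remaining model succeeds independently with probability $1/2$.

Together, the specialists never fail. Yet any two of them behave as independent fair coins, so a list reveals nothing unless it contains all three. With $K=3$, every learner therefore loses about $1/8$ per round while $T\ll M^3$.

The example extends to every $K\ge3$. Put $p=1/(K-1)$. Give daytime probability $p^2$, and give each of $K$ adverse conditions probability $p-p^2$. The $K$ specialists are then pairwise independent with success probability $p$, and one of them always succeeds. In contrast, $K$ independent models of the same quality all fail with probability
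$$\Big(1-\frac1{K-1}\Big)^K\longrightarrow\frac1e .\tag{1}$$

## 3 Model and Problem Formulation

### 3.1 System Model

**Hidden Conditions.** Each round brings an independent frame with an unobserved condition $Z\in[s]$. Let $y_m=1$ if model $m\in[M]$ misses the accuracy threshold, and $y_m=0$ otherwise. Given $Z$, the $y_m$ are independent with means $q_m(Z)$. The agent knows $M,K,s,T$. It knows neither the law of $Z$ nor the functions $q_m$.

**Cascade Feedback.** The agent chooses an ordered list of at most $K$ distinct models. It observes the position of the first success, or that all of them failed. For a vector $v$, a set $A$ and a multi-index $\beta$, write $v^A=\prod_{i\in A}v_i$ and $v^\beta=\prod_iv_i^{\beta_i}$. A list with model set $A$ fails with probability
$$F(A)=\mathbb E[y^A].$$

**Camera Groups.** We consider one group of cameras with a common frame distribution. The horizon $T$ counts the frames of all its cameras.

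### 3.2 Problem Formulation

Let $F^*=\min_{|A|\le K}F(A)$, and let $A_t$ be the set played in round $t$. The minimax regret is
$$\mathrm{Reg}^*(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\big(F(A_t)-F^*\big).$$

Call a random pair $(Q,Y)\in[0,1]^K\times\{0,1\}^K$ **$j$-disguised** if
$$\mathbb E\big[(Y^A-Q^A)\,Q^\beta\big]=0\qquad\text{whenever } A\subseteq[K],\ |A|\le j,\ |A|+|\beta|\le K.\tag{2}$$
One should read $Y_k$ as the failure of specialist $k$, and $Q_k$ as the conditional failure rate of its many look-alikes. Condition (2) says that no list with at most $j$ specialists can tell them from their look-alikes. Define
$$\Delta_K(j)=\max\big\{\mathbb E[Q^{[K]}-Y^{[K]}]:\ (Q,Y)\text{ is $j$-disguised}\big\}.\tag{3}$$
The maximum exists by weak compactness.

## 4 Online Learning of *StairCascade*

### 4.1 Algorithm Design

**Describing Models by Signatures.** The agent keeps a shortlist $B\subseteq[M]$. Let $a=(a_1,\dots,a_i)$ be a tuple of distinct models outside $B$. Its *signature* is the vector of all values
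$$F(\{a_u:u\in U\}\cup D),\qquad U\subseteq[i],\quad D\subseteq B,\quad |U|+|D|\le K.$$
Each coordinate can be sampled in one round. The distance between two $i$-tuples is the sup-norm distance between their signatures. The distance to an empty family is 1.

**Algorithm 1: *StairCascade*** (order $j$, integer $\ell\ge2$, tolerance $\tau=1/\ell$)

1. Set $B=\emptyset$.
2. Repeat for $\ell^{s+1}+1$ stages:
   - For each $i=1,\dots,j$, start with $\mathcal R_i=\emptyset$. Then, $\ell^{sj}+1$ times, add to $\mathcal R_i$ an $i$-tuple whose distance to $\mathcal R_i$ is within $\tau$ of the largest.
   - Add all models that occur in $\mathcal R_1,\dots,\mathcal R_j$ to $B$.
3. Find a list within $\tau$ of the best list inside $B$, and play it in all remaining rounds.

**Searching with Noisy Feedback.** Step 2 is farthest-first traversal [13]. Each search uses median elimination [14]. Given $n$ arms with rewards in $[0,1]$, that procedure returns an $\varepsilon$-optimal arm with probability at least $1-\delta$ after $O(n\varepsilon^{-2}\log(1/\delta))$ pulls.

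### 4.2 Performance Analysis

**Theorem 1 (Exact Minimax Regret).** *Fix $1\le j<K$ and $s$, and let $M\to\infty$.*

*(a) If $T/M^j\to\infty$, then $\limsup \mathrm{Reg}^*(T)/T\le\Delta_K(j)$.*

*(b) There is $s_0(K)$ such that, if $s\ge s_0(K)$ and $T/M^{j+1}\to0$, then $\liminf \mathrm{Reg}^*(T)/T\ge\Delta_K(j)$.*

*Moreover, $\Delta_K(j)\ge2^{-j-1}$.*

**Remark:** In the hard instances, all models have the same success probability. They therefore satisfy Eq. (1) of [1] with $d=g=1$ and a known parameter. So a sublinear bound free of $M$ needs an additional assumption, such as independent failures. The theorem also limits the value of grouping: pooling more cameras does not lower the limiting worst-case loss per frame until $T$ reaches the next power of $M$.

The constant multiplying $M^j$ in our algorithm is exponential in $s$. Section 5.2 gives a bound that is polynomial in $s$.

**Proof Sketch:** For (b), hide the specialists of an optimal pair among their look-alikes. For (a), the shortlist eventually holds many near-copies of each new representative. At that stage, every optimal model can be replaced by a random shortlisted look-alike. The optimal models and their replacements nearly satisfy (2), so the replacement costs at most about $\Delta_K(j)$. The full proof is in Appendix A.

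## 5 Performance Evaluation

Our evaluation is analytical. We compute the steps for long cascades and then turn to finite pools.

### 5.1 Step Heights

Let $\pi_n(\lambda)$ be the least mass at 0 among laws on $\{0,1,2,\dots\}$ whose first $2n-1$ moments equal those of $\mathrm{Poisson}(\lambda)$. Put
$$\Gamma_n=\sup_{\lambda>0}\big(e^{-\lambda}-\pi_n(\lambda)\big).$$

**Theorem 2 (Long Cascades).** *For every $n\ge1$,*
$$\lim_{K\to\infty}\Delta_K(2n-1)=\lim_{K\to\infty}\Delta_K(2n)=\Gamma_n .$$
*Furthermore, $\Gamma_1=e^{-1}$, $\Gamma_2=e^{-2}$, and $4^{-n}\le\Gamma_n\le e^{-n/2}$.*

The proof is in Appendix B. Letting first $M\to\infty$, with $s\ge s_0(K)$ fixed, and then $K\to\infty$ gives the following values.

| Horizon | Minimax regret per round |
|---|---|
| $M\ll T\ll M^3$ | $1/e$ |
| $M^3\ll T\ll M^5$ | $1/e^2$ |
| $M^{2n-1}\ll T\ll M^{2n+1}$ | $\Gamma_n=e^{-\Theta(n)}$ |

**Corollary 1 (Cubic Threshold).** *For every $\eta>0$ there is $K_0$ such that the following holds for all fixed $K\ge K_0$ and $s\ge K+1$, as $M\to\infty$. If $T/M^3\to0$, then eventually $\mathrm{Reg}^*(T)\ge(e^{-1}-\eta)T$. If $T/M^3\to\infty$, then eventually $\mathrm{Reg}^*(T)\le(e^{-2}+\eta)T$.*

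*Proof.* The example in Section 2.2, with $Q_k\equiv1-p$, is an exchangeable 2-disguised pair with $K+1$ values. The first claim follows from (1) and Lemma 1 in Appendix A. The second follows from Theorem 1(a) with $j=3$ and Theorem 2. ∎

### 5.2 Finite Pools

**Theorem 3 (Finite-Pool Guarantee).** *There is an absolute constant $C$ such that, for all $2\le K\le M$, $s\ge1$ and $\varepsilon,\delta\in(0,1/2)$, some algorithm with unrestricted computation uses at most*
$$s^C\,M^{C\ln(K/\varepsilon)}\ln(1/\delta)$$
*rounds and, with probability at least $1-\delta$, returns a list $A$ with $F(A)\le F^*+\varepsilon$.*

The proof is in Appendix C. By Theorem 1, the exponent of $M$ must be at least $j+1$ whenever $j<K$ and $\varepsilon<2^{-j-1}$. The exponent in Theorem 3 is therefore optimal up to a constant factor for $2^{-K}\le\varepsilon\le1/K$.

### 5.3 Comparison with the State of the Art

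The greedy guarantees [5, 6] allow arbitrary dependence but stop at a loss of $1/e$. Corollary 1 shows that, for long cascades, this loss is necessary up to order $M^3$ rounds, even with only $K+1$ conditions. It also shows that the $M^{\Omega(K)}$ barrier for general submodular functions [8] disappears when $s$ is fixed. The lower bound of [9] concerns the last step of the staircase, whereas Theorem 1 gives matching bounds on each step.

## 6 Conclusion

With a fixed, sufficiently large number of hidden conditions, the best achievable loss of a model cascade in a large pool is an exact staircase. For long cascades, it stays at $1/e$ until order $M^3$ rounds and then drops to $1/e^2$. Our lower bounds also apply to arbitrary dependence. We do not prove the matching upper bounds without a bound on $s$, and that case remains open.

# Appendix

## A Proof of Theorem 1

Call $(Q,Y)$ *exchangeable* if its law is unchanged when the same permutation is applied to both vectors.

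**Lemma 1.** *Let $(Q,Y)$ be an exchangeable $j$-disguised pair with at most $s$ values, and suppose $\Delta=\mathbb E[Q^{[K]}-Y^{[K]}]\ge0$. For all $M\ge K$ and all $T$,*
$$\mathrm{Reg}^*(T)\ge\Delta T\Big(1-T\binom K{j+1}\lfloor M/K\rfloor^{-j-1}\Big).$$

*Proof.* Take $Z=(Q,Y)$, and split the pool into $K$ classes of size at least $\lfloor M/K\rfloor$. In the null instance, each model of class $k$ has $q_m(Z)=Q_k$. To form a planted instance, choose one model uniformly and independently from each class, and give the model from class $k$ the rate $Y_k$. Let $S$ be the chosen set. Write $F_0$ and $F_S$ for the two failure functions.

Suppose $|D|\le K$ and $|D\cap S|\le j$. Then (2) gives $F_S(D)=F_0(D)$. The feedback law of a list is determined by the failure probabilities of its prefixes, so such a list has the same feedback law in both instances.

Also, $F_0(D)=\mathbb E[Q^\beta]$ for some $|\beta|\le K$. Averaging over permutations and applying the AM–GM inequality gives
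$$F_0(D)\ge\mathbb E\big[(Q^{[K]})^{|\beta|/K}\big]\ge\mathbb E[Q^{[K]}].$$
Since $F_S(S)=\mathbb E[Y^{[K]}]$, such a list has regret at least $\Delta$ in the planted instance.

Couple the two runs of any algorithm until it first plays more than $j$ members of $S$. The null run is independent of $S$, and a fixed $(j+1)$-set lies in $S$ with probability at most $\lfloor M/K\rfloor^{-j-1}$. A union bound over rounds and subsets proves the lemma. ∎

**Proof of (b).** Problem (3) involves finitely many continuous functions on a compact set. By Carathéodory's theorem, it has an optimal pair whose support size is bounded in terms of $K$. A uniformly random permutation makes this pair exchangeable, and preserves both (2) and the objective. Now apply Lemma 1.

**Proof that $\Delta_K(j)\ge2^{-j-1}$.** Let $Q_k=1/2$ for $k\le j+1$, and let $(Y_1,\dots,Y_{j+1})$ be uniform among vectors with an odd number of zeros. Set $Q_k=Y_k=1$ for $k>j+1$. This pair is $j$-disguised and has value $2^{-j-1}$.

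**Proof of (a).**

*Step 1: cost.* The shortlist size, the signature length and the number of searches are all $\ell^{O_K(s)}$. In particular, for large $M$ there are always $j$ models outside $B$.

In a search, treat each of the at most $M^j$ tuples as an arm. One pull estimates the signatures of that tuple and of all members of $\mathcal R_i$ from fresh frames, with expected largest error at most $\tau/8$. It returns the empirical distance to $\mathcal R_i$. This reward lies in $[0,1]$, and its mean is within $\tau/4$ of the true distance. Median elimination with accuracy $\tau/2$ therefore implements the search.

Altogether, $\ell^{O_K(s)}M^j$ rounds suffice for all searches and the final selection to succeed with probability at least $1-\tau$. Assume from now on that they succeed.

*Step 2: representatives.* Partition $[0,1]^s$ into $\ell^s$ cubes of side $\tau$. The *type* of model $m$ is the cube containing $(q_m(z))_{z\in[s]}$. Two $i$-tuples with the same types, entry by entry, are at distance at most $j\tau$.

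Among the $\ell^{sj}+1$ tuples added to $\mathcal R_i$, two have the same types. When the later one was added, the largest distance to $\mathcal R_i$ was at most $\rho:=(j+1)\tau$. Hence every $i$-tuple outside $B$ has a representative in $\mathcal R_i$ within distance $\rho$.

*Step 3: a saturated stage.* Count the shortlisted models of each type, cap each count at $\ell$, and sum over types. This sum never decreases and is at most $\ell^{s+1}$, so some stage does not increase it. Let $B$ be the shortlist at the start of that stage. Every model in a representative of that stage then has at least $\ell$ models of its type in $B$.

*Step 4: a nearly disguised pair.* Let $\{m_1,\dots,m_K\}$ be an optimal set, and put $Y_k=y_{m_k}$. Expectations and $L^2$ norms below are over a fresh frame.

If $m_k\in B$, put $Q_k=Y_k$. Otherwise, let $c_k\in\mathcal R_1$ represent $m_k$, and let $Q_k$ be the average of $y_b$ over $\ell$ models $b\in B$ of the type of $c_k$. Conditional independence gives
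$$\|Q_k-q_{c_k}(Z)\|_2\le\tau+\tfrac12\sqrt\tau.\tag{4}$$

Fix $A$ and $\beta$ as in (2). Put $A'=\{k\in A:m_k\notin B\}$ and $W=Q^{A\setminus A'}Q^\beta$. Then
$$(Y^A-Q^A)Q^\beta=(Y^{A'}-Q^{A'})W,$$
so we may assume that $A'$ is nonempty. The variable $W$ is a convex combination of monomials $y^D$ with $D\subseteq B$ and $|D|\le K-|A'|$.

Let $(c'_k)_{k\in A'}$ represent the tuple $(m_k)_{k\in A'}$. Its entries are distinct and lie outside $B$. Closeness of signatures and conditional independence give
$$\Big|\mathbb E[Y^{A'}W]-\mathbb E\Big[W\prod_{k\in A'}q_{c'_k}(Z)\Big]\Big|\le\rho.\tag{5}$$

We next compare the two representatives $c_k$ and $c'_k$. Put $f=q_{c_k}-q_{c'_k}$. For each $b\in B$, both $F(\{c_k,b\})$ and $F(\{c'_k,b\})$ are within $\rho$ of $F(\{m_k,b\})$. Thus $|\mathbb E[fq_b]|\le2\rho$. By Step 3, there are $b,b'\in B$ with the types of $c_k,c'_k$. Then $|f-(q_b-q_{b'})|\le2\tau$ pointwise, and so
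$$\mathbb E[f^2]\le4\rho+2\tau.\tag{6}$$

By (4) and (6), $\|Q_k-q_{c'_k}(Z)\|_2=O_j(\sqrt\tau)$. Replacing the factors in (5) one at a time shows that $(Q,Y)$ satisfies every equation in (2) up to $O_j(\sqrt\tau)$.

*Step 5: conclusion.* By weak compactness, the value of (3) with its constraints relaxed by $O_j(\sqrt\tau)$ is at most $\Delta_K(j)+\xi(\tau)$. Here $\xi(\tau)\to0$ as $\tau\to0$, and the function $\xi$ depends only on $K$ and $j$.

We have $\mathbb E[Y^{[K]}]=F^*$. Also, $\mathbb E[Q^{[K]}]$ is an average of values $F(D)$ with $D\subseteq B$ and $|D|\le K$. So the shortlist contains a list with regret at most $\Delta_K(j)+\xi(\tau)$. Including the selection error and the failure probability,
$$\frac{\mathrm{Reg}^*(T)}T\le\frac{\ell^{O_K(s)}M^j}T+\Delta_K(j)+\xi(\tau)+2\tau.$$
Let $M\to\infty$ and then $\ell\to\infty$. ∎

## B Proof of Theorem 2

We need two lemmas. The first lets short lists imitate longer ones. Its degree bound is classical [15], and we include a proof that also controls the coefficients. The *weight* of a polynomial is the sum of the absolute values of its coefficients.

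**Lemma 2.** *For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $\eta\in(0,1/2)$ and $L\ge C_\gamma\ln(1/\eta)$, then some multilinear polynomial of degree at most $\gamma L$ and weight at most $L^{C_\gamma\ln(1/\eta)}$ is within $\eta$ of $y_1\cdots y_L$ on $[0,1]^L$.*

*Proof.* Put $a=1-\gamma/4$ and
$$\omega(\zeta)=\frac{a-\zeta}{1-a\zeta},\qquad\Psi(\zeta,y)=\prod_{i=1}^L\big(\omega(\zeta)+(1-\omega(\zeta))y_i\big).$$
For $|\zeta|\le1$ we have $|\omega|\le1$, and hence $|\Psi|\le1$. Also, $\Psi(a,y)=y_1\cdots y_L$.

Let $g(y)$ be the Taylor polynomial of order $m$ of $\Psi(\cdot,y)$ at 0, evaluated at $a$. Its error is at most $a^{m+1}/(1-a)$. This is at most $\eta/2$ for some $m=O_\gamma(\ln(1/\eta))$.

For $u\in\{1,2\}$, define $\mathrm{wt}_u(\sum_Dc_Dy^D)=\sum_Du^{|D|}|c_D|$. We may assume $m/L\le a/2$. On the circle $|\zeta|=m/L$ we have $|\omega-a|\le2m/L$, so
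$$\mathrm{wt}_u(\Psi(\zeta,\cdot))=(|\omega|+u|1-\omega|)^L\le e^{6m+(u-1)\gamma L/4}.$$
Cauchy's formula gives $\mathrm{wt}_u(g)\le2(e^6L/m)^me^{(u-1)\gamma L/4}$.

The case $u=1$ is the required weight bound. The case $u=2$ shows that the terms of degree above $\gamma L$ have weight at most $2(e^6L/m)^me^{-0.4\gamma L}$. This is at most $\eta/2$ when $C_\gamma$ is large enough, so these terms can be deleted. ∎

The second lemma is the standard structure of discrete moment problems [11]. For a polynomial $H$, write $\bar H(\lambda)=\mathbb E\,H(\mathrm{Poisson}(\lambda))$. Call $H$ *admissible* if $\deg H\le2n-1$ and $H(x)\le\mathbf 1\{x=0\}$ for all integers $x\ge0$. Every admissible $H$ satisfies $\bar H(\lambda)\le\pi_n(\lambda)$.

**Lemma 3.** *For each $\lambda>0$, the value $\pi_n(\lambda)$ is attained by a finitely supported law $\nu$ whose $2n$-th moment is at most that of $\mathrm{Poisson}(\lambda)$. Some admissible $H$ has $\bar H(\lambda)=\pi_n(\lambda)$.*

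*Proof.* Among laws with the prescribed $2n-1$ moments, choose $\nu$ with the least $2n$-th moment. It exists by tightness, uniform integrability of the lower moments and Fatou's lemma.

Suppose its support contained $n+1$ pairwise nonadjacent integers. Insert an integer between each consecutive two, obtaining $x_0<\dots<x_{2n}$. The divided-difference weights $\prod_{l\ne i}(x_i-x_l)^{-1}$ are positive exactly at even $i$. They annihilate polynomials of degree below $2n$ and give 1 on $x^{2n}$. Subtracting a small multiple of them from $\nu$ would lower the $2n$-th moment, a contradiction.

Covering the support greedily from the left therefore uses at most $n$ disjoint pairs $\{a_i,a_i+1\}$. If $\nu(0)=0$, take $H=0$. Otherwise $a_1=0$, and we take
$$H(x)=(1-x)\prod_{i\ge2}\Big(1-\frac x{a_i}\Big)\Big(1-\frac x{a_i+1}\Big).$$
In both cases $H$ is admissible and $\bar H(\lambda)=\mathbb E_\nu H=\nu(0)$. This proves that both $\nu$ and $H$ are optimal. ∎

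Since $\Delta_K(2n)\le\Delta_K(2n-1)$, the limit in Theorem 2 follows from the next two bounds.

**Lower bound: $\liminf_K\Delta_K(2n)\ge\Gamma_n$.** Fix $\lambda>0$ and $\eta\in(0,1)$. Take $\nu$ from Lemma 3, and let $v\ge0$ be the shortfall of its $2n$-th moment. With $\delta_K$ the unit mass at $K$, consider the measure
$$(1-\eta)\big(\nu+vK^{-2n}\delta_K\big)+\eta\,\mathrm{Bin}(K,\lambda/K).$$
Its moments of orders $0,\dots,2n$ differ from the binomial moments by $o(1)$. Inverting a fixed Vandermonde matrix removes the difference by changing the masses at $0,\dots,2n$ by $o(1)$. The binomial term keeps these masses positive. For large $K$, we obtain a probability law $\nu_K$ on $\{0,\dots,K\}$ with the first $2n$ binomial moments.

Draw $X\sim\nu_K$, and let the zeros of $Y$ form a uniform $X$-subset of $[K]$. Any $i\le2n$ given coordinates are all zero with probability $\mathbb E\binom Xi/\binom Ki=(\lambda/K)^i$. Thus $Y$ is $2n$-wise independent. With $Q_k\equiv1-\lambda/K$, the pair is $2n$-disguised and has value at least $e^{-\lambda}-\pi_n(\lambda)-\eta-o(1)$.

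**Upper bound: $\limsup_K\Delta_K(2n-1)\le\Gamma_n$.** Put $j=2n-1$ and let $(Q,Y)$ be $j$-disguised. Write $R_k=1-Y_k$, $p_k=1-Q_k$ and $\Pi=Q^{[K]}$. All $o(1)$ terms below are uniform over such pairs.

*Step 1: longer monomials.* Fix an integer $b\ge1$. Apply Lemma 2 with $L=bK$ and $\gamma=1/(2b)$, repeating variables and padding with ones. Every $Q^\beta$ with $|\beta|\le bK$ is then within $e^{-\Omega_b(K)}$ of a polynomial in $Q$ of degree at most $K/2\le K-j$. Expanding $R^A-p^A$ and using (2), we get
$$\big|\mathbb E[(R^A-p^A)Q^\beta]\big|\le2^je^{-\Omega_b(K)}\qquad(|A|\le j).\tag{7}$$
This remains $o(1)$ after summing over all such $A$. Moreover,
$$\Pi\sum_{|A|=i}p^A\le e^{-\sum_kp_k}\frac{(\sum_kp_k)^i}{i!}\le1.$$
Together with (7), this gives
$$\sum_{|A|\le j}\mathbb E\big[\Pi\,(R^A+p^A)\big]=O_j(1).\tag{8}$$

*Step 2: Poisson counts.* Work on the event $\Pi>0$. Expressions with a factor $\Pi$ are taken to be zero elsewhere.

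Given $(Q,Y)$, draw independent counts $N_k$ as follows. If $Y_k=1$, set $N_k=0$. Otherwise, let $N_k$ be $\mathrm{Poisson}(-\ln Q_k)$ conditioned to be positive, with $N_k=1$ if $Q_k=1$. Then $N=\sum_kN_k$ vanishes exactly when $Y^{[K]}=1$.

Write $(N)_i$ for the falling factorial. We claim that, for fixed integers $a\ge2$ and $0\le i\le j$,
$$\mathbb E\big[\Pi^a\big((N)_i-(-\ln\Pi)^i\big)\big]=o(1).\tag{9}$$
For $l\ge1$, the function $h_l(q)=q(-\ln q)^l/(1-q)$ extends continuously to $[0,1]$. It satisfies
$$Q_k\,\mathbb E[(N_k)_l\mid Q,Y]=R_kh_l(Q_k),\qquad Q_k(-\ln Q_k)^l=p_kh_l(Q_k).$$
Powers and falling factorials obey the same multinomial expansion. So the left side of (9) equals
$$\sum_{A}\ \sum_{\substack{l_k\ge1\ (k\in A)\\ \sum l_k=i}}\frac{i!}{\prod_kl_k!}\ \mathbb E\Big[(R^A-p^A)\,\Pi^{a-1}Q^{[K]\setminus A}\prod_{k\in A}h_{l_k}(Q_k)\Big].$$
Replace each $h_l$ by a fixed polynomial that is uniformly within $\eta$ of it. By (8), the sum changes by $O_j(\eta)$. By (7), the new sum is $o(1)$. Since $\eta$ is arbitrary, (9) follows.

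*Step 3: combining admissible polynomials.* Fix $\eta>0$. For each $u\in(0,1]$, some admissible $H$ satisfies $\bar H(-\ln u)\ge u-\Gamma_n$. This is Lemma 3 for $u<1$, and $H=1-x$ works for $u=1$. With slack $\eta$, the inequality persists in a neighbourhood of $u$, and $H=0$ works on $[0,\eta)$.

A partition of unity now gives finitely many admissible $H_l$ and continuous functions $\chi_l\ge0$, vanishing near 0, such that on $[0,1]$,
$$\sum_l\chi_l(u)\le1,\qquad\sum_l\chi_l(u)\bar H_l(-\ln u)\ge u-\Gamma_n-\eta.$$
Approximate each $\chi_l(u)/u^2$ uniformly by a polynomial $W_l$ that is nonnegative on $[0,1]$. Rescale slightly so that $\sum_lu^2W_l(u)\le1$. Since $u^2\bar H_l(-\ln u)$ is bounded, we may replace $\chi_l$ by $u^2W_l$ at the cost of another $\eta$.

Admissibility gives $Y^{[K]}\ge\sum_l\Pi^2W_l(\Pi)H_l(N)$. Taking expectations and applying (9),
$$\mathbb E[Y^{[K]}]\ge\mathbb E\sum_l\Pi^2W_l(\Pi)\bar H_l(-\ln\Pi)-o(1)\ge\mathbb E[\Pi]-\Gamma_n-2\eta-o(1).$$
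This proves the upper bound.

**The value of $\Gamma_1$.** We have $\pi_1(\lambda)=\max(1-\lambda,0)$. The gap $e^{-\lambda}-\pi_1(\lambda)$ is largest at $\lambda=1$, so $\Gamma_1=e^{-1}$.

**The value of $\Gamma_2$.** The law with mass $2/3$ at 1 and mass $1/3$ at 4 has factorial moments $2,4,8$. Hence $\pi_2(2)=0$ and $\Gamma_2\ge e^{-2}$.

For the converse, only $\lambda\le2$ needs attention. The polynomial $H=(1-x)(1-x/3)(1-x/4)$ is admissible, with
$$\bar H(\lambda)=1-\lambda+\tfrac5{12}\lambda^2-\tfrac1{12}\lambda^3.$$
Bounding $e^{-\lambda}$ above by its Taylor polynomial of degree four gives
$$\frac{d}{d\lambda}\big(e^{-\lambda}-\bar H(\lambda)\big)\ge\frac\lambda{24}(2-\lambda)(\lambda^2-2\lambda+2)\ge0\qquad(0\le\lambda\le2).$$
Since $\bar H(2)=0$, the gap is at most $e^{-2}$.

**General $n$.** The bound $\Delta_K(2n-1)\ge4^{-n}$ from Theorem 1 gives $\Gamma_n\ge4^{-n}$. For $\lambda\ge n/2$, the gap is trivially at most $e^{-n/2}$. For smaller $\lambda$, the Bonferroni polynomial $\sum_{i<2n}(-1)^i\binom xi$ is admissible. It bounds the gap by $\lambda^{2n}/(2n)!\le(e/4)^{2n}\le e^{-n/2}$. ∎

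## C Proof of Theorem 3

The proof combines optimism and a determinant potential, as in linear bandits [16], with Bazzi's idea of turning an $L^2$ approximation into a one-sided one [17].

Put $\eta=\varepsilon/(100\sqrt K)$. If $K<\max\{3,C_{1/3}\ln(1/\eta)\}$, estimate every $K$-set directly, which fits within the claimed budget.

Otherwise, Lemma 2 gives each $K$-set $S$ a polynomial $h_S$ of degree at most $K/3$ and weight $K^{O(\ln(1/\eta))}$, with $|h_S-y^S|\le\eta$. The mean of a polynomial of degree at most $K$ and weight $w$ can be estimated by sampling its monomials in proportion to their absolute coefficients. Accuracy $\tau$ with confidence $1-\delta'$ takes $O(w^2\tau^{-2}\log(1/\delta'))$ rounds.

**Procedure.** Set $r=\lceil2\log_2(1/\eta)\rceil$ and $d_0=s(M+1)^r$. Choose a positive integer $n=O(d_0\log(d_0/\eta))$ with $n\ge d_0\ln(1+n/\eta^2)$. Put $\tau=\varepsilon^2/(600nK)$. At each stage $t=1,\dots,n$:

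1. Estimate to accuracy $\tau$ the means of $h_{S_a}$, $h_{S_a}h_{S_b}$ and $(1-y_m)h_{S_a}h_{S_b}$, for all $a,b<t$ and $m\in[M]$. All of these have degree at most $K$.
2. Among laws $P_t$ on $\{0,1\}^M$ that match these estimates within $\tau$, and $K$-sets $S_t$, choose a pair minimizing $\mathbb E_{P_t}[y^{S_t}]$.

Finally, estimate each $F(S_t)$ to accuracy $\varepsilon/6$ and return the best.

The stated budget makes all estimates accurate with probability at least $1-\delta$. On that event the true law is always feasible, so
$$\mathbb E_{P_t}[y^{S_t}]\le F^*\qquad\text{for every }t.\tag{10}$$

**Low dimension.** Given $Z$, expand $y^S=\prod_{m\in S}\big(q_m+(y_m-q_m)\big)$ into orthogonal terms indexed by $A\subseteq S$. Their conditional squared norms $w_A$ satisfy
$$\sum_A2^{|A|}w_A=\prod_{m\in S}\big(q_m^2+2q_m(1-q_m)\big)\le1.$$
The terms with $|A|>r$ therefore have total squared norm at most $\eta^2$. So, in $L^2$ of the true law, every $h_S$ is within $2\eta$ of the span of the functions $\mathbf 1\{Z=z\}\,y^A$ with $|A|\le r$. This span has dimension at most $d_0$.

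**A predictable stage.** Let $G$ be the Gram matrix of $h_{S_1},\dots,h_{S_n}$. Its trace is at most $4n$, and its eigenvalues after the largest $d_0$ sum to at most $4n\eta^2$. Hence
$$\det\big(I+G/(4\eta^2)\big)\le(1+n/\eta^2)^{d_0}e^n\le e^{2n}.$$
By successive Schur complements, the same determinant equals
$$\prod_{t=1}^n\Big(1+\min_c\Big[\frac{\|h_{S_t}-\sum_{a<t}c_ah_{S_a}\|_2^2}{4\eta^2}+\|c\|_2^2\Big]\Big).$$
Some factor is at most $e^2$. At that stage $t$, there is $\psi=\sum_{a<t}c_ah_{S_a}$ with $\|c\|_1\le3\sqrt n$ and $\|\psi-y^{S_t}\|_2\le7\eta$.

**A one-sided bound.** Put $X=\sum_{m\in S_t}(1-y_m)$, $\kappa=\varepsilon/8$, and
$$\Phi=2\psi-\psi^2-X\psi^2/\kappa-\kappa.$$
If $X=0$, then $\Phi\le1$. If $X\ge1$, then $\Phi\le0$, because $2\psi\le\psi^2/\kappa+\kappa$. Thus $\Phi\le y^{S_t}$ on all of $\{0,1\}^M$.

With $f=\psi-y^{S_t}$, we have $2\psi-\psi^2=y^{S_t}+2f(1-y^{S_t})-f^2$ and $X\psi^2\le Kf^2$. Under the true law, therefore,
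$$\mathbb E[\Phi]\ge F(S_t)-14\eta-49\eta^2(1+K/\kappa)-\kappa\ge F(S_t)-\varepsilon/3.$$

The function $\Phi+\kappa$ is a combination of the polynomials estimated at stage $t$, with total absolute coefficient at most $100nK/\varepsilon$. Their means under $P_t$ and under the true law differ by at most $2\tau$. Hence $|\mathbb E_{P_t}[\Phi]-\mathbb E[\Phi]|\le\varepsilon/3$. By (10),
$$F(S_t)\le\mathbb E_{P_t}[\Phi]+\tfrac23\varepsilon\le\mathbb E_{P_t}[y^{S_t}]+\tfrac23\varepsilon\le F^*+\tfrac23\varepsilon.$$
The final selection loses at most another $\varepsilon/3$. ∎
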